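# Distributed Gaussian sampling with the inverse Hessian as covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that inverts a uniformly subsampled Hessian obtains a biased estimate of $\mathbf H^{-1}$. Determinantal averaging removes this bias from a mean taken over many machines. We ask whether a single machine can remove it from an entire distribution, by drawing from $\mathcal N(\mathbf 0,\mathbf H^{-1})$. We show that it can, using *corner sampling*, which picks a random corner of a complex polyhedron defined by the local data. For dimension $d$, coherence $\mu$ and expected local sample size $k$, the total variation error is at most $d\,e^{-k/(\mu d)}$, whatever the condition number. The precise form of this bound is exactly the minimax error, for every $k$. Further independent draws cost asymptotically $\mu d/2$ rows each, and this constant is also optimal. Corner sampling runs in expected polynomial time. It extends to Gaussians centered at the Newton step, and it samples the Gaussian free field of a graph on $d+1$ vertices to error $\delta$ from $d\ln(d/\delta)$ random edges.

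## 1 Introduction

In distributed second-order methods, the positive definite $d\times d$ matrix of interest and the matrix available to one machine often have the form

$$
\mathbf H=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top+\mathbf B,\qquad
\widehat{\mathbf H}=\frac1k\sum_{i=1}^n b_i\mathbf x_i\mathbf x_i^\top+\mathbf B,\qquad b_i\overset{\text{i.i.d.}}{\sim}\mathrm{Bernoulli}(k/n).\tag{1}
$$

The machine knows $n$, $k$, the positive semidefinite matrix $\mathbf B$, and the rows $\mathbf x_i$ with $b_i=1$. We say that the data have *coherence at most* $\mu$ if $\mathbf x_i^\top\mathbf H^{-1}\mathbf x_i\le\mu d$ for all $i$. Dereziński and Mahoney [DM19] showed that weighting independent copies of $\widehat{\mathbf H}^{-1}$ by $\det(\widehat{\mathbf H})$ corrects their inversion bias. They applied this to Newton's method and to uncertainty quantification.

In uncertainty quantification, $\mathbf H^{-1}$ is usually the covariance of a Gaussian, such as a posterior, and one often wants draws from it. *Can a single machine produce a draw from $\mathcal N(\mathbf 0,\mathbf H^{-1})$?*

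Drawing from $\mathcal N(\mathbf 0,\widehat{\mathbf H}^{-1})$ inherits the inversion bias. Determinantal weights repair the covariance but leave a non-Gaussian mixture. Making $\widehat{\mathbf H}$ itself accurate is expensive. The total variation distance between centered Gaussians is governed by the relative Frobenius error [DMR18], whose mean square can be of order $\mu d^2/k$, so this route to error $\delta$ takes order $\mu d^2/\delta^2$ rows.

We show that $\mu d\ln(d/\delta)$ rows suffice. The randomness of the subsample becomes part of the randomness of the draw. We begin with the identity that makes this possible.

Write $\mathbf H=\sum_{i\in\mathcal I}\mathbf v_i\mathbf v_i^\top$ with finitely many nonzero rows $\mathbf v_i\in\mathbb R^d$, and put $u_i(\phi)=|\mathbf v_i^\top\phi|^2$ for $\phi\in\mathbb C^d$. A *basis* is a set $T$ of $d$ indices whose rows form an invertible matrix $\mathbf V_T$. Given $S\subseteq\mathcal I$ and positive numbers $r=(r_i)_{i\in S}$, a *corner* is a pair $(T,\phi)$, with $T\subseteq S$ a basis, such that

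$$
u_i(\phi)=r_i\quad(i\in T),\qquad u_i(\phi)<r_i\quad(i\in S\setminus T).
$$

For each $T$ the equalities describe a torus, $\phi=\mathbf V_T^{-1}(\sqrt{r_i}\,\omega_i)_{i\in T}$ with $|\omega_i|=1$. Give the phases $\omega$ their uniform probability measure, restrict it to the part where the inequalities hold, and sum over $T$. We call the resulting measure on corners $P_{S,r}$.

**Theorem 1.** *For almost every $r$, $P_{\mathcal I,r}$ is a probability measure. If the $r_i$ are i.i.d. $\mathrm{Exp}(1)$ and $(T,\phi)\sim P_{\mathcal I,r}$, then $T$, $\mathrm{Re}\,\phi$ and $\mathrm{Im}\,\phi$ are independent, and*

$$
\sqrt2\,\mathrm{Re}\,\phi,\ \sqrt2\,\mathrm{Im}\,\phi\ \sim\ \mathcal N(\mathbf 0,\mathbf H^{-1}),\qquad \Pr(T)=\frac{\det(\mathbf V_T)^2}{\det(\mathbf H)}.
$$

Rows with large $r_i$ rarely affect the corner, and the rows with small $r_i$ form an independent subsample. A machine can therefore treat the rows it holds as the ones that drew small $r_i$.

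Suppose each row belongs to the local set $S$ independently with probability $\gamma_i\in(0,1]$, and define its *budget* $\theta_i=-\ln(1-\gamma_i)\in(0,\infty]$. In model (1), the rows are $\mathbf x_i/\sqrt n$ with $\gamma_i=k/n$, together with the rank-one pieces of $\mathbf B$ with $\gamma_i=1$. Zero rows are discarded.

> **Corner Sampling.** For $i\in S$, draw independent $r_i\sim\mathrm{Exp}(1)$ conditioned on $r_i\le\theta_i$. Draw $(T,\phi)\sim P_{S,r}$. Return $\sqrt2\,\mathrm{Re}\,\phi$ and $\sqrt2\,\mathrm{Im}\,\phi$.

If the local rows do not span $\mathbb R^d$, the machine returns zeros. The method does not use $\mu$ or the leverage scores $l_i=\mathbf v_i^\top\mathbf H^{-1}\mathbf v_i$.

In what follows, *error* is the total variation distance between the target and the law of the output. This law includes the randomness of $S$. We write $c,C$ for positive absolute constants.

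**Theorem 2.** *Corner sampling produces two independent draws from $\mathcal N(\mathbf 0,\mathbf H^{-1})$ with error at most $\sum_i l_i(1-\gamma_i)^{1/l_i}$. In model (1) with coherence at most $\mu$, its error is at most*

$$
\delta^*=1-\Big(1-\big(1-\tfrac kn\big)^{n/(\mu d)}\Big)^d\ \le\ d\,e^{-k/(\mu d)}.
$$

*Conversely, let $\mu\ge1$ and let $n/(\mu d)$ be an integer. For every $\mathbf B$ and $k$, any randomized rule that produces even one draw from the local data has worst-case error at least $\delta^*$ over data of coherence at most $\mu$.*

The number $\delta^*$ is the probability that the subsample misses one of $d$ blocks of $n/(\mu d)$ rows. So in the worst case, sampling the Gaussian takes exactly as many rows as making the subsample span $\mathbb R^d$.

The logarithmic cost is paid only once. To obtain more draws from the same rows, the machine updates

$$
\theta_i\leftarrow\theta_i-u_i(\phi)\quad(i\in S\setminus T),\qquad\theta_i\leftarrow\infty\quad(i\in T),\tag{2}
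$$

and runs another round with fresh $r_i$.

**Theorem 3.** *In model (1), $N$ rounds produce $2N$ independent draws from $\mathcal N(\mathbf 0,\mathbf H^{-1})$ with joint error at most $\delta\in(0,1)$ whenever*

$$
k\ \ge\ \mu d\,\big(N+\sqrt{2NL}+L\big),\qquad L=\ln(dN/\delta).
$$

*Conversely, fix $d\ge2$, $\mu\ge2$, $k$ and $\mathbf B=\mathbf 0$. Suppose that, for arbitrarily large $n$, some rule produces $2N$ draws with error at most $\delta$ on all data of coherence at most $\mu$. Then $k\ge\mu dN\big(1-C(N^{-1/2}+\delta^{1/2})\big)$.*

Although $P_{S,r}$ is a sum over exponentially many bases, it can be sampled by a pivoting procedure resembling the simplex method (Appendix A). We count real arithmetic operations, elementary functions and uniform random numbers at unit cost.

**Theorem 4.** *One round of corner sampling on $s=|S|$ rows can be performed exactly, with at most $s(d+1)$ pivots and $O(s^2d^2)$ operations in expectation.*

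This bound exceeds the cost of factoring $\widehat{\mathbf H}$ by a factor of $s$. Our optimality claims concern only the number of rows.

### 1.1 Distributed Newton's method

Consider the objective $\mathcal L(\mathbf w)=\frac1n\sum_i\ell_i(\mathbf w^\top\mathbf a_i)+\frac\lambda2\|\mathbf w\|^2$, with convex, twice differentiable $\ell_i$. Its Hessian at a fixed $\mathbf w$ has the form (1), with $\mathbf x_i=\ell_i''(\mathbf w^\top\mathbf a_i)^{1/2}\mathbf a_i$ and $\mathbf B=\lambda\mathbf I$. As in [DM19], every machine receives the exact gradient $\mathbf g$. The Newton step is $\mathbf p=\mathbf H^{-1}\mathbf g$, and we write $\|\mathbf p\|_{\mathbf H}^2=\mathbf p^\top\mathbf H\mathbf p$.

Replacing $\mathcal L$ by its quadratic model turns the density proportional to $e^{-\mathcal L/\sigma^2}$ into $\mathcal N(\mathbf w-\mathbf p,\sigma^2\mathbf H^{-1})$. A machine can compute neither the mean nor the covariance of this distribution, but it can sample from it. The proof is in Appendix B.

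**Corollary 5.** *Suppose $\|\mathbf p\|_{\mathbf H}\le D\sigma$ for a known $D$. If $k\ge C\mu d\,\big(D^2+\ln(2d/\delta)\big)$, then one machine can produce a draw from $\mathcal N(\mathbf p,\sigma^2\mathbf H^{-1})$ with error at most $\delta$.*

Appendix B also shows that the term $\mu dD^2$ cannot be avoided in general. For ridge regression the quadratic model is exact, and $\|\mathbf p\|_{\mathbf H}^2$ is twice the excess loss. Once the excess loss is $O(\sigma^2)$, any machine with a fresh subsample of size $O(\mu d\ln(2d/\delta))$ can draw from the full posterior without further communication.

### 1.2 Distributed data uncertainty quantification

To estimate the diagonal of $\mathbf H^{-1}$, let each of $m$ machines produce $2N$ draws as in Theorem 3 and send the $d$ coordinatewise sums of squares. Let $W_j$ be the total for coordinate $j$. Then $W_j/(\mathbf H^{-1})_{jj}$ is within total variation distance $m\delta$ of $\chi^2_{2Nm}$.

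The classical chi-square confidence interval for $(\mathbf H^{-1})_{jj}$ therefore has its nominal coverage up to $m\delta$, with no assumption on the data beyond coherence. When $k\gg\mu d\ln(d/\delta)$ we can take $N\approx k/(\mu d)$, and the relative width of the interval is of order $\sqrt{\mu d/(km)}$.

Nonuniform sampling removes the coherence. If $\gamma_i\ge\min\{1,l_i\ln(d/\delta)\}$, the first bound of Theorem 2 is at most $\delta$, since $\sum_il_i=d$. For the grounded Laplacian of a connected weighted graph, this is effective resistance sampling [SS11]. Thus at most $d\ln(d/\delta)$ edges in expectation, with their weights and sampling probabilities, suffice to draw the Gaussian free field of the original graph.

### 1.3 Related work

The finite-sample guarantee for determinantal averaging [DM19] requires $k$ of order $\mu d^2$ times logarithms. Later work reduces inversion bias through determinantal surrogate sketches [DBPM20], sparse embeddings [DLDM21], and rescaling sampled rows according to their leverage scores [NLLM25]. These results control the mean and concentration of an estimate of $\mathbf H^{-1}$, whereas we prescribe the whole law of the output.

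Gaussian samplers based on local perturbations [PY10] or spectral sparsification [CCL+15] read the entire precision matrix. The log-concave sampler of [CCDR26] reaches high accuracy with stochastic gradients, but its step size is limited by the squared norm of the gradient noise. For a gradient computed from one random row, this quantity can have mean of order $\mu d^2$ even after perfect preconditioning. We know of no published guarantee for our problem with $k$ nearly linear in $d$. That producing samples can be cheaper than learning their distribution is also the theme of sample amplification [AGSV20].

The law of $T$ in Theorem 1 is volume sampling, a determinantal point process [HKPV06]. Obtaining such samples from small random subsets is studied in [Der19, ALV22, BTA23]. In particular, [BTA23] obtain a coupon collector rate when the full kernel is available, and our lower bound in Theorem 2 builds on the same block example. Our upper bounds in Theorems 2 and 3 hold jointly for the bases and the Gaussians.

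Our construction draws on the theory of branched polymers. The fact that $P_{S,r}$ has mass one is a form of the invariance lemma of Brydges and Imbrie [BI03] and Kenyon and Winkler [KW09], extended to hyperplane arrangements by Mészáros and Postnikov [MP13] (see also [Hel16]). Their inequalities point the other way, and the two forms are related by inclusion–exclusion. We include a short direct proof. Our pivoting rule adapts the polymer sampler of [KW09] from graphs to general vectors, and we bound its expected number of pivots. For $d=1$, Theorem 1 is the classical race of exponential clocks.

## 2 Distributional identities for corners

This section proves Theorem 1 and computes the exact law of the output of corner sampling.

In polar coordinates $z=\sqrt r\,\omega$, Lebesgue measure on $\mathbb C$ is $\pi\,dr\,d\omega$, where $d\omega$ has mass one. The map $\phi\mapsto\mathbf V_T\phi$ has real Jacobian $\det(\mathbf V_T)^2$. Hence, for each basis $T$,

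$$
dr_T\,d\omega=\pi^{-d}\det(\mathbf V_T)^2\,d\phi.\tag{3}
$$

We write $\mathcal{CN}(\mathbf A^{-1})$ for the law with density $\pi^{-d}\det(\mathbf A)e^{-\phi^*\mathbf A\phi}$ on $\mathbb C^d$. For real positive definite $\mathbf A$, its real and imaginary parts are independent with law $\mathcal N(\mathbf 0,\frac12\mathbf A^{-1})$.

**Lemma 6.** *Suppose the rows in $S$ span $\mathbb R^d$. Then $P_{S,r}$ has mass one for almost every $r$. Let the $r_i$ be independent exponentials with rates $w_i>0$, let $(T,\phi)\sim P_{S,r}$, and put $\mathbf H_w=\sum_{i\in S}w_i\mathbf v_i\mathbf v_i^\top$. Then $T$ and $\phi$ are independent, with*

$$
\Pr(T)=\frac{\det(\mathbf V_T)^2\prod_{i\in T}w_i}{\det(\mathbf H_w)},\qquad\phi\sim\mathcal{CN}(\mathbf H_w^{-1}).
$$

*Given $(T,\phi)$, the slacks $\zeta_i=r_i-u_i(\phi)$ for $i\in S\setminus T$ are independent exponentials with rates $w_i$.*

**Proof.** Integrate $P_{S,r}$ against $\prod_iw_ie^{-w_ir_i}dr_i$. By (3) and the identity $\sum_iw_iu_i(\phi)=\phi^*\mathbf H_w\phi$, the resulting measure on $(T,\phi,\zeta)$ has density

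$$
\Big(\det(\mathbf V_T)^2\prod_{i\in T}w_i\Big)\cdot\pi^{-d}e^{-\phi^*\mathbf H_w\phi}\cdot\prod_{i\in S\setminus T}w_ie^{-w_i\zeta_i},\qquad\zeta_i>0.
$$

This is the stated product law, and its total mass is one by the Cauchy–Binet formula.

This holds for every $w\in(0,\infty)^S$. The mass of $P_{S,r}$ is therefore a bounded function of $r$ with the same Laplace transform as the constant $1$, so it equals $1$ almost everywhere. ∎

**Proof of Theorem 1.** Take $S=\mathcal I$ and all $w_i=1$ in Lemma 6. ∎

We call $N$ independent copies of the pair $(T,\phi)$ in Theorem 1 the *ideal sequence*. Each copy has density $\pi^{-d}\det(\mathbf V_T)^2e^{-\phi^*\mathbf H\phi}$.

For any sequence $(T_t,\phi_t)_{t\le N}$, put $R_{i,t}=\sum_{t'\le t}u_i(\phi_{t'})$. Row $i$ is *used* if it belongs to some $T_t$, and then $\tau_i$ denotes the first such $t$.

**Lemma 7.** *Consider the law of the pairs drawn in $N$ rounds of corner sampling, restricted to the event that the local rows span $\mathbb R^d$. Its density with respect to the law of the ideal sequence is*

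$$
\prod_{i\text{ used}}\mathbf 1[R_{i,\tau_i}<\theta_i]\ \cdot\prod_{i\text{ unused}}e^{(R_{i,N}-\theta_i)_+},
$$

*where the $\theta_i$ are the initial budgets and the products range over $\mathcal I$.*

**Proof.** Write $\gamma(\theta)=1-e^{-\theta}$. Condition on $S$ and consider one round, with current budgets $\vartheta_i$ and budgets $\vartheta_i'$ after the update (2).

By (3), the density of $(T,\phi)$ is $\pi^{-d}\det(\mathbf V_T)^2$ times one factor for each row of $S$. For $i\in T$, the factor is the density of $r_i$ at $u_i(\phi)$. For $i\notin T$, it is $\Pr(r_i>u_i(\phi))$. In both cases it equals

$$
e^{-u_i(\phi)}\,\mathbf 1[u_i(\phi)<\vartheta_i]\,\frac{\gamma(\vartheta_i')}{\gamma(\vartheta_i)}.
$$

The ratios telescope over the rounds. We can now average over $S$ one row at a time, because the inclusions are independent and every $S$ containing the used rows spans $\mathbb R^d$.

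A used row must belong to $S$, and its final budget is infinite. The probability $\gamma_i$ cancels the denominator $\gamma(\theta_i)$, so the row contributes $e^{-R_{i,N}}\mathbf 1[R_{i,\tau_i}<\theta_i]$.

An unused row may be absent or present. Since $1-\gamma_i=e^{-\theta_i}$, it contributes

$$
e^{-\theta_i}+\big(e^{-R_{i,N}}-e^{-\theta_i}\big)_+=e^{-R_{i,N}}\,e^{(R_{i,N}-\theta_i)_+}.
$$

Finally, $\prod_{i\in\mathcal I}e^{-R_{i,N}}=\prod_te^{-\phi_t^*\mathbf H\phi_t}$, which completes the ideal density. ∎

The cancellation of $\gamma_i$ on each basis is the same one that gives $\mathbb E\det(\widehat{\mathbf H})=\det(\mathbf H)$ in [DM19]. Here the remaining rows also reconstruct the Gaussian factor, including the rows that the machine never sees.

## 3 Finite-sample error analysis

We now prove Theorems 2 and 3, using two published inequalities. Let $G_t$ denote a sum of $t$ independent $\mathrm{Exp}(1)$ variables, so that $2G_t\sim\chi^2_{2t}$.

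**Lemma 8** (Gaussian correlation [Roy14]). *If $X$ is a centered Gaussian vector and $A_1,\dots,A_q$ are closed convex sets symmetric about the origin, then $\Pr(X\in\bigcap_jA_j)\ge\prod_j\Pr(X\in A_j)$.*

**Lemma 9** ([LM00, Lemma 1]). *For $x>0$, $\Pr(G_N\ge N+\sqrt{2Nx}+x)\le e^{-x}$.*

The density in Lemma 7 is at least one wherever it is nonzero. The error of $N$ rounds is therefore at most

$$
\Pr\big(R_{i,\tau_i}\ge\theta_i\text{ for some used }i\big),\tag{4}
$$

computed under the ideal law. Under that law the bases are independent of the vectors $\phi_t$, and $R_{i,t}\sim l_iG_t$. Moreover, by Cauchy–Binet,

$$
\Pr(i\in T_t)=1-\frac{\det(\mathbf H-\mathbf v_i\mathbf v_i^\top)}{\det(\mathbf H)}=l_i.
$$

**Proof of Theorem 2.** *Upper bound.* Put $\beta_i=\Pr(u_i(\phi)\ge\theta_i)=(1-\gamma_i)^{1/l_i}$. The sets $\{\phi:u_i(\phi)\le\theta_i\}$ are convex and symmetric in $\mathbb R^{2d}$. For $N=1$, Lemma 8 bounds (4) by

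$$
1-\mathbb E\prod_{i\in T}(1-\beta_i)\ \le\ \sum_il_i\beta_i.
$$

In model (1), the data rows have $l_i\le\mu d/n$, so $\beta_i\le\beta:=(1-k/n)^{n/(\mu d)}$. The rows of $\mathbf B$ have $\beta_i=0$. Since $|T|=d$, the left side is at most $1-(1-\beta)^d=\delta^*$.

*Lower bound.* Let $q=n/(\mu d)$. For $j=1,\dots,d$, take a block of $q$ rows equal to $s_j\sqrt{n/q}\,\mathbf e_j$, and set the remaining rows to zero. Then $\mathbf H=\mathbf B+\mathrm{diag}(s_j^2)$, and the coherence is at most $\mu$.

Fix $A>1$ and a positive integer $Q$. Choose the scales $s_j$ independently and uniformly from $\{A^2,A^4,\dots,A^{2Q}\}$, and define

$$
E_s=\{\mathbf z:\ A^{-1}<s_j|z_j|<A\ \text{ for all }j\}.
$$

As $A\to\infty$, the covariance of $(s_jz_j)_j$ under the target tends to $\mathbf I$, uniformly over the scales. So the target probability of $E_s$ tends to one.

With probability $\delta^*$ the machine misses some block $j$. Given such a pattern of sampled indices, its output is independent of $s_j$. The $Q$ intervals for $|z_j|$ that correspond to the possible values of $s_j$ are disjoint, so the output then lies in $E_s$ with probability at most $1/Q$.

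Averaged over the scales, the error is thus at least $1-o(1)-(1-\delta^*)-1/Q$. Let $A\to\infty$ and then $Q\to\infty$. ∎

**Proof of Theorem 3.** Put $K=k/(\mu d)$.

*Upper bound.* Every row satisfies $\theta_i/l_i\ge K$. A union bound over rows and rounds, followed by Lemma 9, bounds (4) by

$$
\sum_i\sum_{t\le N}l_i\Pr(l_iG_t\ge\theta_i)\ \le\ dN\Pr(G_N\ge K)\ \le\ \delta.
$$

*Lower bound.* Fix $h\in(0,\frac12]$. The first data set has $\lceil e^{2h}n/(\mu d)\rceil$ copies of $\mathbf e_1$ and $\lceil n/(\mu d)\rceil$ copies of each other $\mathbf e_j$, and its remaining rows are zero. These rows fit for large $n$, because $d-1+e^{2h}<2d\le\mu d$. The second data set exchanges the roles of $\mathbf e_1$ and $\mathbf e_2$. Both have coherence at most $\mu$.

Put the rows in uniformly random order. This does not change the targets, so the error remains at most $\delta$. The numbers of sampled copies of $\mathbf e_1$ and $\mathbf e_2$ are now sufficient statistics for distinguishing the data sets. As $n\to\infty$, they converge to independent Poisson variables with means $Ke^{2h}$ and $K$, in one order or the other. The Hellinger affinity $\int\sqrt{dP\,dP'}$ between the two limits is $\exp(-K(e^h-1)^2)$.

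Applying a randomized rule cannot decrease affinity. Changing one law by $\delta$ in total variation changes the affinity by at most $\sqrt{2\delta}$, by Cauchy–Schwarz. If $\alpha$ is the limiting affinity of the two targets, then

$$
\exp\big(-K(e^h-1)^2\big)\ \le\ \alpha+2\sqrt{2\delta}.\tag{5}
$$

The targets differ in $4N$ independent coordinates. Each has variance ratio $e^{2h}$ and hence affinity $(\cosh h)^{-1/2}$, so $\alpha=(\cosh h)^{-2N}$.

Take $h=1/(2\sqrt N)$. Then $\alpha=e^{-1/4}(1+O(1/N))$ and $(e^h-1)^2=(1+O(N^{-1/2}))/(4N)$. Taking logarithms in (5) gives $K\ge N(1-C(N^{-1/2}+\delta^{1/2}))$. ∎

## A Sampling a corner by pivoting

This appendix proves Theorem 4. Fix a spanning set $S$. Lemma 6 lets us sample a corner directly when the $r_j$ are untruncated exponentials. We start there, and move the $r_j$ one at a time to values with the required laws, carrying the corner along.

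**The move.** Let $r_i=t$ travel monotonically from $t_0$ to $t_1$, and put $\epsilon=\mathrm{sign}(t_1-t_0)$. Keep $T$ and the phases fixed until a row $j\notin T$ becomes tight, meaning $u_j(\phi)=r_j$. At that moment let $U=T\cup\{j\}$. We have $i\in U$, since otherwise the slack of $j$ would not have changed.

By Cramer's rule, $\sum_{e\in U}c_e\mathbf v_e=\mathbf 0$ with $c_e=\pm\det(\mathbf V_{U\setminus e})$. Define

$$
y_e=c_e\mathbf v_e^\top\phi,\qquad f_e=\epsilon\,\mathrm{Re}(\bar y_ey_i).
$$

Then $\sum_ey_e=0$, and hence $\sum_ef_e=0$. A *pivot* chooses $e\in U$ with probability proportional to $(f_e)_+$. The move then continues from the same $\phi$ with basis $U\setminus e$. This set is a basis because $f_e\ne0$ implies $c_e\ne0$.

**Lemma 10.** *Let the $r_j$, $j\ne i$, be independent with nonincreasing densities $\rho_j$ on $(0,\infty)$. For almost every $(t_0,t_1)$, the following holds. If the initial corner has conditional law $P_{S,r}$ with $r_i=t_0$, then the final corner has conditional law $P_{S,r}$ with $r_i=t_1$. The expected number of pivots is at most $\frac14\big(d+2+d\,|\ln(t_1/t_0)|\big)$.*

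**Proof.** *States.* Let $J$ be the interval between $t_0$ and $t_1$. A state is a triple $\xi=(T,\omega,(r_j)_{j\ne i})$, and it stays constant between pivots. Give the states the product $\eta$ of counting measure on bases, uniform measure on phases, and $\prod_{j\neq i}\rho_j(r_j)\,dr_j$. Let $F_t$ be the set of states that define a corner when $r_i=t$. By Lemma 6, $\eta(F_t)=1$ for almost every $t$, and we assume this for $t_0$ and $t_1$.

For a fixed state, each $u_j(\phi)$ is a polynomial of degree at most two in $\sqrt t$. For $\eta$-almost every state, the slacks of the rows outside $T$ have finitely many zeros in $J$, all simple, distinct and interior. When $i\in T$, this holds because the $r_j$ outside $T$ have independent densities. When $i\notin T$, only the slack $t-u_i(\phi)$ varies, and $\phi$ has a density by (3).

The times at which $\xi\in F_t$ therefore form finitely many intervals. In the direction of travel, each interval begins at $t_0$ or at an *entry*, and ends at $t_1$ or at an *exit*. Let $\nu^+$ be the measure on pairs $(\xi,t)$ obtained by counting the entries of each state and integrating against $\eta$. Define $\nu^-$ in the same way for exits.

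*Balance.* Suppose the tight set is $U$ and the basis is $U\setminus e$. The slack of row $e$ satisfies

$$
c_e^2\,\frac{d\zeta_e}{dt}=\frac{\mathrm{Re}(\bar y_ey_i)}t.\tag{6}
$$

For $e=i$, this holds because $|y_i|^2=c_i^2t$. For $e\ne i$, it follows from $dy_e/dt=-dy_i/dt=-y_i/(2t)$. Thus $f_e>0$ corresponds to an entry and $f_e<0$ to an exit. Since $\sum_ef_e=0$, a pivot is available at every exit.

An entry or exit is specified by $e$ and the triple $(U,\phi,(r_j)_{j\in S\setminus U})$, where $U$ is a spanning set of size $d+1$ containing $i$. Writing $u_j=u_j(\phi)$, define a measure on these triples by

$$
d\Lambda=\pi^{-d}\,\frac{\mathbf 1[u_i\in J]}{u_i}\prod_{j\in U\setminus i}\rho_j(u_j)\ d\phi\prod_{j\in S\setminus U}\mathbf 1[r_j>u_j]\,\rho_j(r_j)\,dr_j.
$$

We claim that the part of $\nu^\pm$ with basis $U\setminus e$ is $(f_e)_\pm\,d\Lambda$. For $e=i$, this is (3) together with $c_i^2=|f_i|/u_i$. For $e\ne i$, change variables from $r_e$ to the crossing time $t$. By (6), this replaces $\rho_e(r_e)\,dr_e$, summed over crossings, by $\rho_e(u_e)\,|f_e|\,dt/(c_e^2t)$. Applying (3) to the basis $U\setminus e$ cancels $c_e^2$ and proves the claim.

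Because $\sum_e(f_e)_+=\sum_e(f_e)_-$, the pivot rule maps $\nu^-$ to $\nu^+$.

*Total mass.* From $|f_e|\le\frac12(|y_e|^2+|y_i|^2)$ we obtain

$$
|\nu^+|=\frac12\int\sum_{e\in U}|f_e|\,d\Lambda\ \le\ \frac{d+2}4\int|y_i|^2\,d\Lambda+\frac14\sum_{e\in S\setminus i}\int_{U\ni e}|y_e|^2\,d\Lambda.
$$

By (3), the first integral on the right equals $\mathbb E\,P_{S\setminus i,r}(u_i\in J)\le1$. Here the corner measure of a non-spanning set is zero.

For $e\ne i$, we have $|y_e|^2=c_e^2u_e$, and monotonicity of $\rho_e$ gives $u\rho_e(u)\le\Pr(r_e\le u)$. Using (3) again, with $r_i=t$ in the expectations,

$$
\int_{U\ni e}|y_e|^2\,d\Lambda\ \le\ \int_J\mathbb E\,P_{S\setminus e,r}(u_e\ge r_e)\,\frac{dt}t\ \le\ \int_J\mathbb E\,P_{S,r}(e\in T)\,\frac{dt}t.
$$

The last step uses Lemma 6 and the identity $P_{S\setminus e,r}(u_e<r_e)=P_{S,r}(e\notin T)$. Since $|T|=d$, the sum over $e$ is at most $d\,|\ln(t_1/t_0)|$. So $|\nu^+|$ is at most the bound stated in the lemma.

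*The law of the move.* Let $\alpha_0$ be $\eta|_{F_{t_0}}$, placed at time $t_0$. For $q\ge1$, let $\alpha_q$ be the sub-probability law of the state and time just after the $q$-th pivot.

Sending the beginning of each interval to its end maps $\alpha_0+\nu^+$ to the sum of $\nu^-$ and $\eta|_{F_{t_1}}$, the latter placed at time $t_1$. Together with the balance property, this gives by induction

$$
\alpha_1+\dots+\alpha_q\le\nu^+\qquad\text{for every }q.
$$

Hence the move almost surely avoids the exceptional states, and its expected number of pivots is at most $|\nu^+|<\infty$. It therefore reaches $t_1$ almost surely, with a final law dominated by $\eta|_{F_{t_1}}$. Both are probability measures, so they are equal. ∎

**Proof of Theorem 4.** Let $\gamma_j=1-e^{-\theta_j}$ for the current budgets, and apply Lemma 6 with $w_j=1/\gamma_j$. A local volume sample, a complex Gaussian and independent slacks determine a triple $(r,T,\phi)$. In this triple the $r_j$ are independent exponentials with means $\gamma_j$, and $(T,\phi)\sim P_{S,r}$ given $r$. This step costs $O(sd^2)$ operations, using the sampler of [HKPV06].

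For each $i\in S$ in turn, draw a fresh $Y$ uniform on $(0,1)$ and move $r_i$ from its current value $t_0$ to $t_1=-\ln(1-\gamma_iY)$. The new value has the required truncated exponential law. All densities involved are nonincreasing, so Lemma 10 applies to every move, and the final corner has the correct law.

Each of $t_0/\gamma_i$ and $t_1/\gamma_i$ lies between $Y'$ and $-\ln(1-Y')$ for a uniform variable $Y'$. Its expected absolute logarithm is thus at most $\mathbb E\ln(1/Y')+\mathbb E(G_1-1)_+=1+1/e$. It follows that $\mathbb E|\ln(t_1/t_0)|<3$, and each move takes at most $d+1$ pivots in expectation.

We maintain the matrix $\mathbf V_S\mathbf V_T^{-1}$, where $\mathbf V_S$ holds all local rows. Its rows give the coefficients $c_e$ up to a common factor. Finding the next tight row requires solving at most $s$ quadratic equations, and a pivot updates the matrix in $O(sd)$ operations. The expected total is $O(s^2d^2)$. ∎

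## B Proof of the Newton step guarantee

**Proof of Corollary 5.** Replacing $\mathbf g$ by $\mathbf g/\sigma$ and multiplying the output by $\sigma$, we may assume $\sigma=1$. Let $N=\lceil40D^2+3+\ln(4/\delta)\rceil$. For large enough $C$, Theorem 3 supplies $2N$ draws with error at most $\delta/2$. It remains to achieve error $\delta/2$ from a matrix $\mathbf Z$ whose $2N$ columns are exactly i.i.d. $\mathcal N(\mathbf 0,\mathbf H^{-1})$.

Put $\mathbf b=\mathbf Z^\top\mathbf g\sim\mathcal N(\mathbf 0,\|\mathbf p\|_{\mathbf H}^2\mathbf I)$. For a unit vector $\mathbf a\in\mathbb R^{2N}$, let $\mathbf a'$ be a uniform unit vector orthogonal to $\mathbf a$, and define

$$
\psi(\mathbf a)=e^{\mathbf a^\top\mathbf b}\ \mathbb E_{\mathbf a'}\cos(\mathbf a'^\top\mathbf b).
$$

The second factor is the classical unbiased estimator of $e^{-\|\mathbf p\|_{\mathbf H}^2/2}$ from a Gaussian sample (compare [Fin41]). The function $\psi$ has three properties.

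1. Its average over the sphere is one, for every $\mathbf b$. Indeed, this average is $\mathrm{Re}\,\mathbb E\exp(\mathbf b^\top(\mathbf a+\mathrm i\mathbf a'))$, and the law of $\mathbf a+\mathrm i\mathbf a'$ is invariant under multiplication by unit complex numbers.

2. For fixed orthogonal $\mathbf a$ and $\mathbf a'$, the vectors $\mathbf z=\mathbf Z\mathbf a$ and $\mathbf Z\mathbf a'$ are independent with law $\mathcal N(\mathbf 0,\mathbf H^{-1})$. Hence, for bounded measurable $F$,
$$
\mathbb E\big[\psi(\mathbf a)F(\mathbf Z\mathbf a)\big]=\mathbb E\big[e^{\mathbf g^\top\mathbf z-\|\mathbf p\|_{\mathbf H}^2/2}F(\mathbf z)\big]=\mathbb E\,F(\mathbf z+\mathbf p).
$$

3. It is nonnegative on the event $E=\{\|\mathbf b\|\le\nu\}$, where $\nu=N-\frac32$. Its second factor equals $\Gamma(\nu+1)(2/x)^\nu J_\nu(x)$, where $x\le\|\mathbf b\|$ is the length of the component of $\mathbf b$ orthogonal to $\mathbf a$. The Bessel function $J_\nu$ is positive on $(0,\nu]$ [Wat44, §15.3].

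On $E$, the machine draws $\mathbf a$ with density $\psi$ relative to the uniform law on the sphere, and returns $\mathbf Z\mathbf a$. Otherwise it returns zero. By property 2, the bound $|\psi(\mathbf a)|\le e^{\mathbf a^\top\mathbf b}$ and Cauchy–Schwarz, the error is at most

$$
\Pr(E^c)+e^{D^2}\Pr(E^c)^{1/2}.
$$

Since $\nu^2\ge N^2/4\ge10ND^2$, Lemma 9 gives $\Pr(E^c)\le\Pr(G_N\ge5N)\le e^{-2N}$. The error is therefore at most $2e^{D^2-N}\le\delta/2$. ∎

**Necessity of the term $\mu dD^2$.** Let $d,\mu,D\ge2$, $\sigma=1$, $\mathbf B=\mathbf 0$ and $\delta\le10^{-4}$. Take the two data sets from the proof of Theorem 3, with $h=1/D$ and $\mathbf g=D(\mu d)^{-1/2}\mathbf e_1$. Both satisfy $\|\mathbf p\|_{\mathbf H}\le D$.

In the limit $n\to\infty$, the first coordinates of the two targets have variances at most $\mu d$, and their means differ by $D\sqrt{\mu d}\,(1-e^{-2h})\ge\sqrt{\mu d}$. Their affinity is thus at most $e^{-1/8}$. By (5), achieving error $\delta$ for arbitrarily large $n$ requires $k\ge c\,\mu dD^2$.
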